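\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\E{\mathrm{E}}
\def\var{\mathrm{var}}
\def\pr{\mathrm{pr}}
\def\G{\mathcal{G}}
\def\toP{\overset{\mathbf{P}}{\rightarrow}}

\title{\bf Shuffling Within Blocks: A Short Proof of Asymptotic Normality for the WISE Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the permutation central limit theorem of Zhu, Liu, Han and Zhou for their weighted similarity aggregation (WISE) test of serial independence. The time axis is cut into blocks, and we condition on the set of observations that the permutation sends to each block. Up to a negligible error, the statistic is then a sum of small, independent, centered terms. The proof uses only second-moment estimates and a Taylor expansion of the characteristic function. It removes one of the three original conditions, weakens another, and covers all summable lag weights. As a consequence, for the default weight it suffices that the largest centered similarity is negligible relative to the standard deviation of the statistic.
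\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be observations in an arbitrary measurable space, and let $S$ be a symmetric similarity function on that space. To test
\[
\mathsf{H}_0:\ X_1,\dots,X_n \text{ are i.i.d.}
\]
against serial dependence, \citet{zhu2025} sum the similarities $S(X_i,X_j)$ with weights that depend on the lag $|i-j|$. The critical value of their test, WISE, rests on their Theorem~2, which states that the standardized sum is asymptotically normal when the observations are permuted at random. That theorem is the subject of this paper.

Permutation limit theorems for serial statistics go back to \citet{wald1943} and \citet{ghosh1954}. Serial rank statistics have since been treated by martingales \citep{haeusler2000} and by Stein's method \citep{turova2004}. For general double-indexed permutation statistics there are two main approaches. \textit{Moment methods} originate with \citet{daniels1944}; see also \citet{pham1989}. \textit{Stein's method} yields error bounds and moderate deviations \citep{zhao1997,barbour2005,liu2026}.

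The closest earlier result is Theorem~2 of \citet{liu2024}, which is proved by matching moments. When one of its two matrices is the WISE weight matrix, its Condition~2 becomes exactly the three conditions of \citet{zhu2025}. The latter authors defer their own proof to a supplement, which we have not seen.

A moment proof has to control how arbitrarily many pairs of indices can overlap. A proof by Stein's method needs a coupling of permutations and an analysis of the error terms it produces. We show that the lag structure makes both unnecessary. Once the \emph{contents} of disjoint time blocks are known, the \emph{orders} within the blocks are exactly independent, and these orders carry almost all of the variance. Blocking is the device of \citet{bernstein1927}, and independent shuffling within blocks is familiar from stratified randomization \citep[e.g.,][]{tian2025}. We are not aware of an earlier proof of this theorem that combines them.

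The argument has three advantages. First, it is self-contained: no combinatorial or martingale central limit theorem is invoked, and the exact variance formula is not needed. Second, it considers overlaps between only two pairs of indices at a time. Third, it proves more than the original statement, and a corollary reaches fixed distance and kernel similarities, which the original conditions exclude.

Section~\ref{sec:method} defines the statistic and the block weights, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} discusses their scope. The Supplementary Material that follows contains the complete proofs.

\section{Method}\label{sec:method}

\subsection{Test statistic}\label{sec:stat}

Let $n\ge4$, and let $\pi$ be a uniform random permutation of $[n]=\{1,\dots,n\}$, independent of the data. The symbols $\pr$, $\E$ and $\var$ refer to $\pi$, with the data held fixed. We consider weight functions with $w(0)=0$ and
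\begin{equation}\label{eq:weight}
w(h)=w_\infty+a(h)\quad(h\ge1),\qquad 0<K:=2\sum_{h\ge1}|a(h)|<\infty,
\end{equation}
where $w_\infty$ is a constant. The \emph{default} weight of WISE has $w_\infty=-1$ and $a(h)=1/(1+h^2)$.

For $i\ne j$, let $\tilde w(|i-j|)$ and $\tilde S_{ij}$ be obtained from $w(|i-j|)$ and $S(X_i,X_j)$ by subtracting their respective averages over all $i\neq j$. Under the permutation null, the centered WISE statistic is
\begin{equation}\label{eq:Z}
\tilde Z=\sum_{i\ne j}\tilde w(|i-j|)\,\tilde S_{\pi(i)\pi(j)}
=\sum_{i\ne j}a(|i-j|)\,\tilde S_{\pi(i)\pi(j)} .
\end{equation}
The two sums agree because $\tilde w-a$ is constant and $\sum_{i\ne j}\tilde S_{ij}=0$.

\subsection{Block weights}\label{sec:block}

Write $e=\{i,j\}$ for a two-element subset of $[n]$, and put $a_e=a(|i-j|)$. Given a block length $L\ge2$, let $m=\lfloor n/L\rfloor$ and $B_k=\{(k-1)L+1,\dots,kL\}$ for $k\in[m]$. The average of $a_e$ over the pairs $e\subset B_k$ does not depend on $k$; call it $\bar a$. Define
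\begin{equation}\label{eq:c}
c_e=\begin{cases}a_e-\bar a,& \text{if $e$ lies inside a block},\\ 0,&\text{otherwise}.\end{cases}
\end{equation}
The proof replaces $a_e$ by $c_e$ and conditions on the sets $\pi(B_k)$. Dropping the pairs that lie in no block leaves independent block sums, and subtracting $\bar a$ centers each of them.

\section{Theoretical Properties}\label{sec:theory}

Below, $\toP$ is convergence in probability with respect to the data, and $\Phi$ is the standard normal distribution function. We write $x_n\sim y_n$ if $x_n/y_n\to1$. A condition on a ratio includes the requirement that its denominator is positive with probability tending to one.

\subsection{Asymptotic normality}

With $\tilde S_{i\cdot}=\sum_{j\ne i}\tilde S_{ij}$, set
\[
\tilde S_{0+}=\max_{i\ne j}|\tilde S_{ij}|,\qquad
\tilde S_{2+}=\sum_{i\ne j}\tilde S_{ij}^2,\qquad
\tilde S_{3}=\sum_{i=1}^n\tilde S_{i\cdot}^2 .
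\]

\begin{theorem}\label{thm:main}
Let $w$ satisfy \eqref{eq:weight}, and suppose that
\begin{equation}\label{eq:cond}
\frac{n\tilde S_{0+}^2}{\tilde S_{2+}}\toP0,\qquad
\frac{\tilde S_3}{n\tilde S_{2+}}\toP0 .
\end{equation}
Then $\tilde Z/\sqrt{\var(\tilde Z)}$ is asymptotically $N(0,1)$ under the permutation null:
\begin{equation}\label{eq:clt}
\sup_{x\in\mathbb{R}}\Big|\pr\Big(\tilde Z\le x\sqrt{\var(\tilde Z)}\Big)-\Phi(x)\Big|\toP0 .
\end{equation}
\end{theorem}

By bounded convergence, the normal limit also holds after averaging over the data.

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~2 of \citet{zhu2025}. That theorem concerns the default weight and assumes
\begin{equation}\label{eq:orig}
\frac{n\tilde S_{0+}^2}{\tilde S_{2+}}\toP0,\qquad
\frac{\tilde S_{1+}^2}{n\tilde S_{2+}}\toP0,\qquad
\frac{\tilde S_{3+}}{n\tilde S_{2+}}\toP0,
\end{equation}
where $\tilde S_{1+}=\max_i\sum_j|\tilde S_{ij}|$ and $\tilde S_{3+}=\sum_i(\sum_j|\tilde S_{ij}|)^2$. Since $\tilde S_3\le\tilde S_{3+}$, the first and third conditions imply \eqref{eq:cond}. In their definitions the sums and maxima also include the diagonal. This does not affect the implication, because the diagonal contributes at most $n\tilde S_{0+}^2$ to $\tilde S_{2+}$, a vanishing fraction under \eqref{eq:orig}.
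\end{remark}

\begin{remark}
Remark~2 of \citet{zhu2025} allows other weights, provided in particular that $\tilde w$ is not identically zero and that $\sum_{h=1}^{n-1}|\tilde w(h)|$ is bounded in $n$. Every fixed function $w$ of this kind satisfies \eqref{eq:weight}. Indeed, the centering constants are then bounded, and we may take one of their limit points as $w_\infty$ and apply Fatou's lemma.
\end{remark}

\subsection{A single sufficient condition}

Condition \eqref{eq:cond} involves signed row sums, which can be removed by centering the rows. This leads to the following consequence.

\begin{corollary}\label{cor:single}
For the default weight, \eqref{eq:clt} holds whenever $\tilde S_{0+}^2/\var(\tilde Z)\toP0$.
\end{corollary}

\begin{remark}\label{rem:dense}
Suppose that the data are i.i.d., that neither their law nor $S$ depends on $n$, and that $S(X_1,X_2)$ has a finite fourth moment and is not almost surely of the form $f(X_1)+f(X_2)$. Then Corollary~\ref{cor:single} applies, whereas the third condition in \eqref{eq:orig} fails. Both claims are checked in Supplementary~\ref{app:cor}.
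\end{remark}

\section{Conclusion}\label{sec:conc}

Given the contents of the time blocks, the normal limit of WISE reduces to the central limit theorem for small independent summands. The reduction works because summable lag weights concentrate inside long blocks. It does not recover the theorem of \citet{liu2024} for two general matrices, and we have not sought a sharp rate of convergence. The population-null and consistency results of \citet{zhu2025} are separate statements, which are neither used nor reproved here.

\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Every subsequence has a further subsequence along which \eqref{eq:cond} holds almost surely. We may therefore treat the $\tilde S_{ij}$ as deterministic, with ordinary limits in \eqref{eq:cond}. As $\Phi$ is continuous, it is enough to prove convergence in distribution. Put
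\[
s^2=\frac{\tilde S_{2+}}{n(n-1)},\qquad M=\frac{\tilde S_{0+}}{s},\qquad
\xi_{\{i,j\}}=\frac{\tilde S_{\pi(i)\pi(j)}}{s},
\]
and let $T(b)=\sum_e b_e\xi_e$ for any deterministic array $b=(b_e)$. Then $\tilde Z=2sT(a)$, and
\[
\sum_e\xi_e=0,\qquad \E\xi_e=0,\qquad \E\xi_e^2=1,\qquad |\xi_e|\le M,\qquad 1\le M=o(\sqrt n).
\]

\medskip
\noindent\textbf{Step 1: Second moments.}
By symmetry, $\E(\xi_e\xi_f)$ takes one value $\rho$ when $e$ and $f$ share exactly one point, and one value $\tau$ when they are disjoint. Averaging over triples of distinct indices gives
\[
\rho=\frac{\tilde S_3-\tilde S_{2+}}{(n-2)\tilde S_{2+}}\to0 .
\]
Also $0=\E(\xi_e\sum_f\xi_f)=1+2(n-2)\rho+\binom{n-2}{2}\tau$, so $n\tau\to0$. If $\sum_{e\ni i}|b_e|\le2K$ for every $i$, then $\sum_e|b_e|\le Kn$, and expanding the square yields
\begin{equation}\label{eq:second}
\Big|\E T(b)^2-\sum_e b_e^2\Big|\le n(2K)^2|\rho|+(Kn)^2|\tau|=o(n).
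\end{equation}
In particular, with $\kappa=\sum_{h\ge1}a(h)^2\in(0,\infty)$,
\begin{equation}\label{eq:var}
\E T(a)^2=\sum_{h=1}^{n-1}(n-h)a(h)^2+o(n)\sim\kappa n .
\end{equation}

\medskip
\noindent\textbf{Step 2: Passing to blocks.}
Take $L=\lfloor(\sqrt n/M)^{1/2}\rfloor$ in \eqref{eq:c}. Then $L\to\infty$ and $LM=o(\sqrt n)$, and hence $L^2=o(n)$. Since $\sum_{e\ni i}|a_e|\le K$, we have $|\bar a|\le K/(L-1)$. So both $b=c$ and $b=a-c$ satisfy $\sum_{e\ni i}|b_e|\le2K$.

At most $n(L-1)/2$ pairs lie inside blocks. A pair $\{i,i+h\}$ lies in no block only if $i$ is among the last $h$ positions of a block or $i>mL$. Therefore
\[
\frac1n\sum_e(a_e-c_e)^2\le\frac{K^2}{2(L-1)}+\sum_{h\ge1}a(h)^2\min\Big(1,\frac hL+\frac Ln\Big)\to0
\]
by dominated convergence. By \eqref{eq:second}, $\E\{T(a)-T(c)\}^2=o(n)$. With \eqref{eq:var}, this gives $\sigma^2:=\E T(c)^2\sim\kappa n$, and it remains to prove that $T(c)/\sigma$ is asymptotically $N(0,1)$. Write
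\[
\frac{T(c)}{\sigma}=\sum_{k=1}^mY_k,\qquad
Y_k=\frac1\sigma\sum_{e\subset B_k}c_e\xi_e,\qquad
|Y_k|\le\eta:=\frac{KLM}{\sigma}\to0 .
\]

\medskip
\noindent\textbf{Step 3: Conditioning on the block contents.}
Let $\G$ be the $\sigma$-field generated by the sets $A_k=\pi(B_k)$, $k\in[m]$. Given $\G$, the restrictions of $\pi$ to the blocks are independent uniform bijections $B_k\to A_k$, so the $Y_k$ are independent. Moreover $\E(Y_k\mid\G)=0$, because $\E(\xi_e\mid\G)$ is the same for all $e\subset B_k$ and $\sum_{e\subset B_k}c_e=0$. The conditional variance $v_k=\E(Y_k^2\mid\G)\in[0,\eta^2]$ is a function of $A_k$ alone, and $V=\sum_kv_k$ has mean $1$.

For $k\ne l$, the pair $(A_k,A_l)$ has the law of two independent uniform $L$-subsets of $[n]$ conditioned to be disjoint. Two such independent subsets have on average $L^2/n$ common points, so the conditioning event has probability at least $1-L^2/n$. Since $v_k,v_l\ge0$, it follows that $\E(v_kv_l)\le\E v_k\,\E v_l/(1-L^2/n)$. Hence
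\[
\E(V-1)^2=\sum_k\E v_k^2+\sum_{k\ne l}\E(v_kv_l)-1\le\eta^2+\frac1{1-L^2/n}-1\to0 .
\]

\medskip
\noindent\textbf{Step 4: The normal limit.}
Fix $t\in\mathbb{R}$. Comparing both terms with $1-t^2v_k/2$ by Taylor's formula, we get
\[
\big|\E\{\exp(\mathrm{i}tY_k)\mid\G\}-\exp(-t^2v_k/2)\big|\le(|t|^3\eta+t^4\eta^2)\,v_k .
\]
For complex numbers of modulus at most one, $|\prod_kz_k-\prod_kz_k'|\le\sum_k|z_k-z_k'|$. Conditional independence and $\E V=1$ now give
\[
\big|\E\exp\{\mathrm{i}tT(c)/\sigma\}-\E\exp(-t^2V/2)\big|\le|t|^3\eta+t^4\eta^2\to0 .
\]
By Step~3, $\E\exp(-t^2V/2)\to\exp(-t^2/2)$. L\'evy's continuity theorem completes the proof. \qed

\section{Proofs of Corollary~\ref{cor:single} and Remark~\ref{rem:dense}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
As before, we may take the $\tilde S_{ij}$ to be deterministic. We use the standard splitting into linear and degenerate parts \citep{barbour1986,pham1989}. Put
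\[
u_i=\tilde S_{i\cdot}/(n-2),\qquad D_{ij}=\tilde S_{ij}-u_i-u_j\quad(i\ne j),
\]
and define $D_{0+}$ and $D_{2+}$ as for $\tilde S$. Then $\sum_iu_i=0$, every row of $D$ sums to zero, $|u_i|\le2\tilde S_{0+}$, and $D_{0+}\le5\tilde S_{0+}$. Let $Z_D$ be the statistic \eqref{eq:Z} with $D$ in place of $\tilde S$. Then
\[
\tilde Z-Z_D=-2\sum_id_iu_{\pi(i)},\qquad
d_i=K-\sum_{j\ne i}a(|i-j|)\in\Big[0,\ \frac2i+\frac2{n+1-i}\Big].
\]
For $i\ne j$ we have $\E(u_{\pi(i)}u_{\pi(j)})=-\sum_lu_l^2/\{n(n-1)\}\le0$. Consequently
\begin{equation}\label{eq:linear}
\E(\tilde Z-Z_D)^2\le16\,\tilde S_{0+}^2\sum_id_i^2=O(\tilde S_{0+}^2).
\end{equation}
By hypothesis this is $o(\var(\tilde Z))$. So $\var(Z_D)\sim\var(\tilde Z)$, and in particular $D\ne0$ for large $n$.

Step~1 above used only the second condition in \eqref{eq:cond}, which $D$ satisfies trivially. Thus \eqref{eq:var} gives $\var(Z_D)\sim4\kappa D_{2+}/n$, and so
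\[
nD_{0+}^2/D_{2+}=O\big(\tilde S_{0+}^2/\var(\tilde Z)\big)\to0 .
\]
Theorem~\ref{thm:main} applies to $D$, and \eqref{eq:linear} transfers the limit to $\tilde Z$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:dense}]
Let $\E_0$ and $\var_0$ denote population moments, and let $H=S(X_1,X_2)-\E_0S(X_1,X_2)$. The Cauchy--Schwarz inequality and the law of large numbers for $U$-statistics give
\[
\frac{\tilde S_{3+}}{n\tilde S_{2+}}\ge\frac{(\sum_{i\ne j}|\tilde S_{ij}|)^2}{n^2\tilde S_{2+}}\toP\frac{(\E_0|H|)^2}{\E_0H^2}>0,
\]
so the third condition in \eqref{eq:orig} fails. The same law of large numbers gives
\[
\frac{D_{2+}}{n^2}=\frac{\tilde S_{2+}}{n^2}-\frac{2\tilde S_3}{n^2(n-2)}\toP\E_0H^2-2\,\var_0\{\E_0(H\mid X_1)\}.
\]
The limit equals $\E_0\{H-\E_0(H\mid X_1)-\E_0(H\mid X_2)\}^2$, which is positive by assumption. Hence $\var(Z_D)/n$ converges in probability to a positive constant. The fourth moment and a union bound over pairs give $\tilde S_{0+}^2/n\toP0$. By \eqref{eq:linear}, $\var(\tilde Z)/n$ has the same positive limit, and therefore $\tilde S_{0+}^2/\var(\tilde Z)\toP0$.
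\end{proof}

\end{document}
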